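# Convergence of distributed gradient descent is undecidable over communication networks with a single lossy link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that run gradient descent over a network must work with aged copies of each other's variables. Many sufficient network conditions for convergence are known, and one would like a verifiable condition that is also necessary. We prove that none exists. We construct a fixed network in which all links are perfect except one, which loses packets independently with a prescribed probability. On this network, no algorithm can decide whether distributed gradient descent converges almost surely for a given strongly convex quadratic. The step size and the loss probability may be arbitrarily small, the condition number may be arbitrarily close to one, and interacting agents never see an age of information (AoI) above four. The problem remains undecidable when the objective is fixed and only the Markov fading model of the lossy link varies. It is also undecidable for stochastic gradient descent with step sizes asymptotic to $1/n$ and AoI at most $\epsilon n$. Finally, for $D$ agents and unit step size, guaranteed convergence gives way to undecidability at condition number $1+\Theta(1/\sqrt D)$.

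## I. Introduction

Suppose that each of $D$ agents controls one block $x_i\in\mathbb R^{d_i}$ of a vector $x=(x_1,\dots,x_D)$, and that together they want to find
$$x^*=\operatorname*{argmin}_x F(x),\qquad F(x)=\mathbb E_\xi[f(x,\xi)].\tag{1}$$
In the simplest distributed method, every agent takes gradient steps in its own block and uses the newest values it has received for the other blocks. At time $n$, agent $i$ thus uses $x_j^{n-\tau_{ji}(n)}$ in place of $x_j^n$. The delays $\tau_{ji}(n)$ are the *age of information (AoI) variables*.

Redder, Ramaswamy and Karl [1] asked whether the networks on which this method converges can be characterised by practical conditions. They also asked whether the agents can check such conditions, or whether this takes an observer who knows the whole network. Their answer was a set of locally verifiable sufficient conditions. We show that *an exact condition cannot be checked even by that observer*.

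The conditions of [1] have since been weakened. A first moment bound on the AoI suffices [2]. With step size $1/n$, any positive moment suffices [3], the key property being that the AoI is $o(n)$. Growing delays are also treated in [4], and bounded delays in [5], [6]. All of these conditions are sufficient only. The classical exact result is due to Chazan and Miranker [7]: the coordinatewise iteration $x\leftarrow Bx$ converges under all admissible delays if and only if the entrywise absolute value of $B$ has spectral radius less than one. Our results rule out such a criterion for a given random network.

The closest earlier work concerns general matrix products. Paterson [8] proved that it is undecidable whether given integer matrices have a zero product. Tsitsiklis and Blondel [9] deduced that Lyapunov exponents cannot be computed. We use two ideas from this work: a rank-one matrix turns a vanishing scalar into a vanishing product, and integrality turns non-vanishing into growth. For worst-case switching, Kozyakin [10] ruled out semialgebraic stability criteria for desynchronised systems, and [11] proves hardness for general feedback loops with switching delays.

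These reductions choose their matrices freely, which gradient descent does not permit. The Hessian is symmetric and positive definite. A lost packet merely replaces a value by an older one, which adds a momentum-like term (compare [12]). Moreover, independent losses produce every pattern, including those that a reduction does not intend.

*Main contribution:* We prove that almost sure convergence is undecidable

1. for a fixed network with one Bernoulli link, given the objective (Theorem 1);
2. for a fixed objective, given the Markov channel of one link (Theorem 2);
3. for noisy gradients and step sizes $a(n)\sim1/n$, once an AoI of $\epsilon n$ is allowed (Theorem 3).

Theorem 4 shows that undecidability begins within a constant factor of the point where the elementary contraction argument ends. The proofs combine a parity argument that makes all unintended loss patterns harmless with an embedding of non-symmetric recursions into almost perfectly conditioned objectives.

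## II. Preliminaries

### A. Notation

- Superscripts on iterates denote time, and $\|\cdot\|$ is the Euclidean or spectral norm.
- A sequence $y^n$ is *decaying* if $\limsup\|y^n\|^{1/n}<1$, and *exploding* if $\limsup\|y^n\|^{1/n}>1$.
- $\mathbb Z_{(2)}$ is the ring of rationals with odd denominator. We write $X\equiv Y$ if $X$ and $Y$ have entries in $\mathbb Z_{(2)}$ and $X-Y$ has entries in $2\mathbb Z_{(2)}$. In particular, a number $\equiv1$ is non-zero.

### B. Graph theory

**Definition 1.** An *$\eta$-frame* on a finite node set is a list of matrices $C_0,\dots,C_r$ with the following properties.

1. Each $C_t$ is the adjacency matrix of a loopless directed graph with constant in- and out-degree, divided by that degree. An entry $(C_t)_{ij}>0$ represents the edge $(j,i)$.
2. The matrices $C_0,\dots,C_r,C_0^\top,\dots,C_r^\top$ have pairwise disjoint supports.
3. $\|C_ty\|\le\eta\|y\|$ whenever $y$ is orthogonal to the all-ones vector $\mathbf 1$.

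Two nodes are *coupled* if one of these edges joins them. The frame is *triangle-free* if no three nodes are pairwise coupled.

We use Weil's bound [13, Thm. 5.38]: if $\ell$ is prime and $b\in\mathbb F_\ell[y]$ has degree $m\ge1$ not divisible by $\ell$, then $|\sum_y e^{2\pi\mathrm i\, b(y)/\ell}|\le(m-1)\sqrt\ell$.

**Lemma 1.** *Let $\ell$ be prime and $\eta=10/\sqrt\ell$.*

*(i) If $\ell\bmod 12=5$, there is a triangle-free $\eta$-frame $C_0,\dots,C_3$ on $\ell^2$ nodes.*

*(ii) If $\ell\bmod 8=5$, there is an $\eta$-frame $C_0,C_1$ of degree $(\ell-1)/4$ on $\ell$ nodes.*

*Proof.* In both cases the non-zero fourth powers form a subgroup $S$ of index four in $\mathbb F_\ell^\times$.

(i) For each coset $cS$, take the Cayley graph of $\mathbb F_\ell^2$ with generators $(y,y^2)$, $y\in cS$. No generator is the negative of a generator, so the supports are disjoint. The characters of $\mathbb F_\ell^2$ form an orthogonal eigenbasis. A non-trivial character has eigenvalue
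$$\frac1{\ell-1}\sum_{y\ne0}e^{2\pi\mathrm i(\alpha cy^4+\beta c^2y^8)/\ell},\qquad(\alpha,\beta)\ne(0,0),$$
whose modulus is at most $(7\sqrt\ell+1)/(\ell-1)\le\eta$.

A triangle would give generators $s_t=(y_t,y_t^2)$ with $s_1=s_2+s_3$ or $s_1+s_2+s_3=0$. The first relation implies $y_2y_3=0$, which is false. The second implies $y_1^2+y_1y_2+y_2^2=0$. Then $y_1/y_2$ has order three, although $3\nmid\ell-1$.

(ii) Take the Cayley graphs of $\mathbb F_\ell$ with generator sets $S$ and $cS$, where $c$ is a non-square. Since $-1$ is a square but not a fourth power, the sets $\pm S,\pm cS$ are disjoint. The eigenvalues are bounded as in (i), with $\beta=0$. ∎

### C. Computability

Let $\mathcal H\subset\mathbb N=\{0,1,\dots\}$ be the halting set. By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there is an integer polynomial $P(y_0,\dots,y_s)$ such that $k\in\mathcal H$ if and only if $P(k,y_1,\dots,y_s)=0$ has a solution in $\mathbb N^s$. We fix $P$ throughout.

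An *automaton* consists of integer square matrices $X_1,X_2$ and integer vectors $u,v$. For a word $w=w_1\cdots w_r$ over $\{1,2\}$, put $X_w=X_{w_r}\cdots X_{w_1}$. The word is *accepted* if $u^\top X_wv=-1$. The next lemma adapts the standard encoding of polynomials by such automata [15].

**Lemma 2.** *(i) There is an automaton $\mathcal U$ such that $k\in\mathcal H$ if and only if $\mathcal U$ accepts a word with prefix $1^k2$.*

*(ii) One can compute automata $\mathcal U_k$ such that $k\in\mathcal H$ if and only if $\mathcal U_k$ accepts some word. The norms of their matrices and vectors are bounded independently of $k$.*

*Proof.* (i) Consider configurations $(j,y)\in\{0,\dots,s\}\times\mathbb N^{s+1}$, starting from $(0,0)$. Letter 1 increments $y_j$, and letter 2 replaces $j$ by $\min\{j+1,s\}$. Encode $(j,y)$ as $e_j\otimes m(y)$, where $e_j$ is a unit vector and $m(y)$ lists the monomials of degree at most $\deg P$. Both letters act by integer matrices. Let $v$ encode the start, and let $u^\top$ return $0$ if $j=0$ and $P(y)-1$ otherwise. The words with prefix $1^k2$ end with $j\ge1$ and reach exactly the vectors $y$ with $y_0=k$.

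(ii) Write $1^k2=\sigma_0\cdots\sigma_k$ and add a counter $c\in\{0,\dots,k+1\}$. Letter $i$ acts by
$$e_c\otimes z\mapsto e_{c+1}\otimes X_{\sigma_c}z\quad(c\le k),\qquad e_{k+1}\otimes z\mapsto e_{k+1}\otimes X_iz .$$
Use the vectors $e_{k+1}\otimes u$ and $e_0\otimes v$. This automaton rejects words of length at most $k$, and reads longer words as if they began with $1^k2$. Its matrices have norm at most $\sqrt2\max_i\|X_i\|$. ∎

## III. Problem setup

### A. Network and channel model

The agents are the nodes of a strongly connected directed graph. Some edges are *lossy*, and the others always work. A stationary process $\theta_n\in\{0,1\}$, $n\in\mathbb Z$, describes the interference: the lossy edges fail in slot $n$ if and only if $\theta_n=1$.

For a *Bernoulli channel*, the $\theta_n$ are i.i.d. with $\mathbb P(\theta_n=1)=p$. For a *Markov channel*, $\theta_n$ is a function of a stationary, irreducible, aperiodic finite Markov chain with rational transition probabilities. Both belong to the exponentially mixing channels considered in [1].

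### B. Communication protocol

As in [1], agents relay what they know. Agent $i$ keeps a belief vector $\hat X_i$ that contains its own current variable and the newest received version of every other variable. Data moves along one edge per slot. A path of $L$ working edges therefore delivers a variable with age $L-1$.

Until a first version of $x_j$ arrives, agents use a default value. We denote it by $x_j^n$ for all $n<0$.

### C. Gradient descent iteration and Algorithm 1

> **Algorithm 1** (agent $i$, slot $n$)
> 1. Send $\hat X_i$ on all outgoing edges.
> 2. Update $\hat X_i$ with the versions received.
> 3. Update $x_i$ by (2), and store the result in $\hat X_i$.

With step sizes $a(n)$ and gradient errors $\varepsilon^n$, the iteration is
$$x_i^{n+1}=x_i^n-a(n)\Big(\nabla_{x_i}F\big(x_1^{n-\tau_{1i}(n)},\dots,x_D^{n-\tau_{Di}(n)}\big)+\varepsilon_i^n\Big),\qquad\tau_{ii}(n)=0.\tag2$$

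### D. Assumptions

Since our results are negative, restrictive assumptions make them stronger.

**(A1)** $F(x)=\frac12x^\top Ax$, where $A$ is rational and symmetric, has diagonal blocks $A_{ii}=I$, and satisfies $\|I-A\|\le\delta<1$.

**(A2)** The step size is a rational constant $a\in(0,1]$.

**(A3)** Exactly one edge is lossy, and $\tau_{ji}(n)\le4$ whenever $A_{ij}\ne0$.

Under (A1), the minimiser is $0$ and the condition number is at most $(1+\delta)/(1-\delta)$. A linear term in $F$ would only translate the iterates. Centralised gradient descent converges under (A1) and (A2).

The following definition applies to (2) and to every other random linear recursion below.

**Definition 2.** A recursion is *stable* if, almost surely, its solution is decaying for all initial values and all decaying additive inputs. It is *unstable* if, almost surely, some value at time $0$ gives an exploding solution when the earlier values and the inputs are zero.

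Suppose that (2) is unstable, and fix the default values and a realisation of the channel and the errors. By linearity, the starting points with a non-exploding solution lie in a proper affine subspace. By Fubini's theorem, *for Lebesgue-almost every starting point the iterates almost surely explode*.

## IV. Analysis of Algorithm 1

We first let packet losses drive an automaton. We then realise the resulting recursion as gradient descent.

### A. A recursion with one aged term

Consider
$$z^{n+1}=Mz^n-\theta_nK(z^n-z^{n-1}).\tag3$$
We construct $M$ and $K$ from an automaton of Lemma 2, an odd integer $h\ge13$ and an even integer $g\ge2$.

Append two coordinates to the automaton, and set
$$\bar v=(v,1,1),\quad\bar u=(2u,1,1),\quad L_0=\bar v\bar u^\top,\quad L_1=X_1\oplus I_2,\quad L_2=X_2\oplus I_2 .$$
Let $Y$ be the space on which these matrices act, let $e$ be its last unit vector, and put $E=ee^\top$. For $i\in\{1,2\}$ and every word $w$ over $\{1,2\}$,
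$$L_ie=e,\qquad e^\top L_i=e^\top,\qquad\bar u^\top e=e^\top\bar v=1,\qquad\bar u^\top L_w\bar v=2(u^\top X_wv+1).\tag4$$

The recursion acts on $Y^3\oplus\mathbb R$. Let $e_*$ be its last unit vector and $\Pi=e_*e_*^\top$. Define
$$\Gamma=\begin{pmatrix}0&0&48\\1&0&-44\\0&1&12\end{pmatrix},\qquad\Lambda=(\Gamma\otimes I)\oplus1,$$
$$Wy=(y,0,0,e^\top y),\qquad R(y_0,y_1,y_2,t)=\sum_{j=0}^2(L_j-E)y_j+te .$$
The eigenvalues of $\Gamma$ are $2,4,6$, and $\Gamma$ is a nilpotent shift modulo 2. Direct computation gives
$$R\Lambda^jW=L_j\ \ (j=0,1,2),\quad Re_*=e,\quad e_*^\top W=e^\top,\quad\Lambda\Pi=\Pi\Lambda=\Pi,\quad\Lambda^3\equiv\Pi.\tag5$$
Finally, put
$$M=\Lambda/h,\qquad T=gWR,\qquad K=(T-M^2)(I-M)^{-1},\tag6$$
and $Q=h^2(h-1)(h-2)(h-4)(h-6)$. Then $QM$, $QK$ and $T/g$ are integer matrices.

The matrix $M$ has eigenvalues $1/h,2/h,4/h,6/h$. Diagonalising $\Gamma$ diagonalises $M$ by a rational change of basis with bounded condition number. Together with the norm bounds in Lemma 2, this gives
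$$\|K\|\le c_0\,g\tag7$$
in both bases, for an absolute constant $c_0$.

To a word $w=w_1\cdots w_r$ we associate the loss pattern
$$\langle w\rangle=01\;01\;(0^{w_1}01)\cdots(0^{w_r}01)\;01 .$$

**Lemma 3 (Key lemma).** *(i) If $w$ is accepted, the pattern $\langle w\rangle0$ maps every state $(z^n,z^{n-1})$ of (3) to zero.*

*(ii) Let $z^{-1}=0$ and $z^0=e_*$. Suppose that $\theta_0\cdots\theta_{n-1}$ contains no pattern $\langle w\rangle$ with $w$ accepted. If it contains $N$ occurrences of $010$, then*
$$\|z^n\|\ge g^NQ^{-(n-2N)}.$$

*Proof.* Cut the loss sequence in front of every $0$. This gives blocks $01^k$ with $k\ge0$, possibly preceded by an initial block of ones. A step with $\theta_n=0$ ignores $z^{n-1}$, and in (ii) we have $z^{-1}=0$. Hence each block acts by a matrix on the current value of $z$. The block $0$ acts by $M$, and the block $01$ acts by
$$M^2-K(M-I)=T.$$
We call all other blocks *irregular*.

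(i) The pattern $\langle w\rangle$ acts by $T(TM^{w_r})\cdots(TM^{w_1})TT$. By (5), this is a multiple of $WL_0L_wL_0R$, which vanishes by (4). After one more $0$, both components of the state are zero.

(ii) *First step: every irregular block acts by a non-zero multiple of a matrix $\equiv\Pi$.*

Let $\omega=1-1/h$, so that $\omega\equiv0$ and $M\equiv\Lambda$. The determinant of $I-\Gamma/h$ is $\equiv1$, so its inverse has entries in $\mathbb Z_{(2)}$. It follows that $\omega(I-M)^{-1}\equiv\Pi$. Since $T\equiv0$, we obtain $\omega K\equiv\Pi$.

Suppose that, up to a common non-zero factor, two consecutive iterates are given by matrices $(Z,Z')$ over $\mathbb Z_{(2)}$ with
$$\Pi(Z-Z')\equiv\Pi.\tag8$$
After a loss and a multiplication by $\omega$, the pair becomes
$$\big(\omega MZ-\omega K(Z-Z'),\ \omega Z\big)\equiv(\Pi,0),$$
which again satisfies (8). The initial pair $(I,0)$ satisfies (8), and so does the pair $(T,M)$ reached after $01$. The claim follows by induction.

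*Second step: $e_*^\top z^n\ne0$.*

Let $m\ge N$ be the number of blocks $01$. Up to a non-zero factor,
$$z^n=U_mTU_{m-1}\cdots TU_0e_*,$$
where each $U_i$ is a normalised product of other blocks. If $U_i$ consists of exactly $j\le2$ blocks $0$, we take $U_i=\Lambda^j$. In every other case, the first step and (5) let us take $U_i\equiv\Pi$.

If $m=0$, then $e_*^\top U_0e_*\equiv1$ and we are done. Otherwise, $e_*^\top z^n$ is a non-zero multiple of
$$(e_*^\top U_mW)\,(RU_{m-1}W)\cdots(RU_1W)\,(RU_0e_*).$$
The outer factors are $\equiv e^\top$ and $\equiv e$. Each inner factor equals $L_0$, $L_1$ or $L_2$, or is $\equiv E$.

Split the product into scalars at every factor $L_0=\bar v\bar u^\top$ that comes from an empty $U_i$. By (4), a scalar that involves an outer factor or a factor $\equiv E$ is $\equiv1$. Each remaining scalar equals $2(u^\top X_wv+1)$ and comes from an occurrence of $\langle w\rangle$. It is non-zero by hypothesis.

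*Third step: integrality.*

A block of length $k$ acts by a matrix whose entries are integer multiples of $Q^{-k}$, and $T/g$ is integral. Hence $g^{-m}Q^{n-2m}e_*^\top z^n$ is a non-zero integer. Since $m\ge N$, the bound follows. ∎

**Lemma 4.** *Let $\theta$ be stationary and ergodic, and let $\pi=\mathbb P(\theta_0\theta_1\theta_2=010)$.*

*(i) If $\langle w\rangle0$ has positive probability for some accepted $w$, then (3) is stable.*

*(ii) If $\langle w\rangle$ has probability zero for every accepted $w$, and $g^\pi>Q^{1-2\pi}$, then (3) is unstable.*

*Proof.* (i) By the ergodic theorem, the pattern almost surely has a positive limiting frequency. Its last complete occurrence before time $n$ therefore starts at time $n-o(n)$. By Lemma 3(i), only inputs from that time onwards contribute to $z^n$. These are exponentially small in $n$, and they are amplified by at most $e^{o(n)}$.

(ii) Apply Lemma 3(ii), and use $N/n\to\pi$ almost surely. ∎

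### B. From recursions to objectives

The next lemma realises a recursion with large non-symmetric coefficients by an objective that satisfies (A1). Only the sum of the coefficients is constrained.

**Lemma 5.** *Let $C_0,\dots,C_r$ be an $\eta$-frame on a subset of the agents, and let $\tau_0,\dots,\tau_r$ be bounded processes. Suppose that $\tau_{ji}=\tau_t$ on the edges $(j,i)$ of $C_t$, and that $\tau_{ji}=\tau_0$ on the edges of every $C_t^\top$. Let $K_0,\dots,K_r$ be rational matrices with symmetric sum and*
$$\Big\|\sum_tK_t\Big\|\le\delta,\qquad3\eta\sum_t\|K_t\|\le\delta<1 .$$
*Then one can compute a matrix $A$ that satisfies (A1), whose off-diagonal blocks vanish for uncoupled agents, and for which the following holds. Under (A2), iteration (2) is stable, respectively unstable, whenever the recursion*
$$z^{n+1}=(1-a)z^n+a\sum_{t=0}^rK_tz^{n-\tau_t(n)}\tag9$$
*is stable, respectively unstable.*

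*Proof.* Give each agent outside the frame a scalar variable with the separate cost $x_i^2/2$. These variables have stable dynamics. On the frame, put $B_t=C_t\otimes K_t$ for $t\ge1$, and
$$B_0=\tfrac12(C_0+C_0^\top)\otimes\Big(K_0-\sum_{t\ge1}K_t^\top\Big)+\sum_{t\ge1}C_t^\top\otimes K_t^\top,\qquad A=I-\sum_tB_t .$$
The matrix in large brackets equals $\sum_tK_t-\sum_{t\ge1}(K_t+K_t^\top)$, so it is symmetric. Hence $A$ is symmetric. Its diagonal blocks are identities because the frame has no loops. Apart from the error term, (2) reads
$$x^{n+1}=(1-a)x^n+a\sum_tB_tx^{n-\tau_t(n)}.$$

Each $C_t$ is doubly stochastic. Therefore every $B_t$ preserves the subspace $\{\mathbf 1\otimes z\}$ and its orthogonal complement. On the subspace, $B_t$ acts as $K_t$, which gives (9). On the complement, the norms of the $B_t$ sum to at most $3\eta\sum_t\|K_t\|\le\delta$. It follows that $\|I-A\|\le\delta$.

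Apart from the error term, the component $y^n$ in the complement satisfies
$$\|y^{n+1}\|\le(1-a+a\delta)\max_{0\le j\le\bar\tau}\|y^{n-j}\|,$$
where $\bar\tau$ bounds the ages. Since $1-a+a\delta<1$, this component is always stable. ∎

### C. AoI analysis of a network with one lossy link

Take the triangle-free frame of Lemma 1(i), and call its nodes the *core agents*. We build a graph $G_\ell$ by adding relay agents.

- For each ordered pair $(j,i)$ of coupled agents, add a private directed path from $j$ to $i$. Its length is $3$, $4$ or $5$ if $(j,i)$ is an edge of $C_1$, $C_2$ or $C_3$, respectively. Otherwise its length is $2$.
- Add a hub $b_1\to b_2\to b_3$, with an edge from every core agent to $b_1$ and an edge from $b_3$ to every core agent.

The graph is strongly connected. Its only lossy edge is $(b_2,b_3)$.

**Lemma 6.** *On $G_\ell$, the AoI variables satisfy the hypothesis of Lemma 5 with*
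$$\tau_0(n)=1,\qquad\tau_1(n)=2,\qquad\tau_2(n)=3,\qquad\tau_3(n)=3+\theta_{n-1}.\tag{10}$$

*Proof.* Let $j$ and $i$ be coupled. Consider a path from $j$ to $i$ that visits a third core agent. If it uses the hub, it has at least $4+2$ edges. If not, it consists of at least three private paths, because the frame is triangle-free. In both cases it is longer than the private path from $j$ to $i$, so it never delivers a newer version.

The direct path through the hub has four edges. At time $n$ it delivers age $3$ if $\theta_{n-1}=0$, and age at least $4$ otherwise. Taking the minimum with the age along the private path gives (10). ∎

The lossy link now acts with a latency of several slots. We compensate for it by running six interleaved copies of (3).

**Lemma 7.** *Let $M,K$ be given by (6), and assume (A2). One can compute rational matrices $K_0,\dots,K_3$ such that $\sum_tK_t$ is diagonal,*
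$$\Big\|\sum_tK_t\Big\|\le6/h,\qquad\sum_t\|K_t\|\le c(a,h)\,g,$$
*and the following holds. Suppose that all subsequences $(\theta_{6m+j})_m$ have the same law. If (3) is stable, respectively unstable, under this law, then so is (9) with the ages (10). The constant $c(a,h)$ does not depend on the automaton.*

*Proof.* We work with sequences that vanish for $n<0$, and absorb all initial values into the input. Let $q$ be the delay operator, $(qz)^n=z^{n-1}$. Let $\Theta$ multiply the $n$-th term by $\theta_{n-2}$. Put
$$\phi(q)=\frac{1-(1-a)q}{a},\qquad\beta(q)=q^2(1-q),\qquad\nu=3/h.$$
Recursion (9) with the ages (10) is
$$\phi z=q^2G(q)z-\Theta\,q^4(1-q)Hz+\text{input},\tag{11}$$
where $G(q)=K_0+K_1q+(K_2+K_3)q^2$ and $H=K_3$. We may thus choose any matrix $H$ and any matrix polynomial $G$ of degree at most two. We then have $\sum_tK_t=G(1)$.

*Construction.* Every rational polynomial $b$ of degree at most eight has an expansion
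$$b=\sum_{j=0}^3r_j\,(\beta/\phi)^j,\qquad\deg r_j\le2,\qquad r_0(1)=b(1).$$
Indeed, division by $\beta$ gives $b=r_0+\beta b'=r_0+(\beta/\phi)(\phi b')$ with $\deg(\phi b')\le\deg b-2$, and we apply this step three times. Let $r_j$ and $\tilde r_j$ be the coefficients of
$$q^4\phi\qquad\text{and}\qquad(\phi-\nu q^2)(1+q+\dots+q^5)\,\phi,$$
respectively. Note that $r_0(1)=1$. For $z=(s_0,\dots,s_4)$, choose $G$ and $H$ so that, apart from inputs, (11) reads
$$\begin{aligned}
\phi s_0&=q^2M\sum_{j=0}^3r_js_j-\Theta\,q^4(1-q)Ks_4,\\
\phi s_j&=\beta s_{j-1}\qquad(j=1,2,3),\\
\phi s_4&=\nu q^2s_4+q^2\sum_{j=0}^3\tilde r_js_j .
\end{aligned}\tag{12}$$

*Dynamics.* Put $y=\phi s_0$, and suppose first that only the equation for $s_0$ has an input. Then $s_j=(\beta/\phi)^js_0$ for $j\le3$. Consequently,
$$\sum_jr_js_j=q^4y,\qquad s_4=q^2(1+q+\dots+q^5)\,y.$$
The equation for $s_0$ becomes
$$y^n=My^{n-6}-\theta_{n-2}K(y^{n-6}-y^{n-12})+\text{input}.\tag{13}$$
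On each residue class modulo six, this is (3). If (3) is unstable, a suitable value $s_0^0$, with all other data zero, makes $y$ explode. Then $s_0$ explodes as well.

Now allow decaying inputs in all equations. The polynomials $\phi$ and $\phi-\nu q^2$ have no zeros in the closed unit disc, because $(1-a)+a\nu<1$. Their inverses therefore map decaying sequences to decaying sequences. Hence (13) still holds with a decaying input. If (3) is stable, then $y$ decays, and so do $s_0,\dots,s_4$.

*Symmetry.* In an eigenbasis of $M$, the matrix $G(1)$ splits into $5\times5$ blocks, each determined by an eigenvalue $\lambda$ of $M$. In the order $s_1,s_2,s_3,s_0,s_4$, such a block is lower triangular. Its diagonal is $(0,0,0,\lambda,\nu)$, and its first three rows vanish. Since $0,\lambda,\nu$ are distinct, the block is diagonalisable over $\mathbb Q$.

Only four different blocks occur, and they depend only on $a$ and $h$. So $G(1)$ is diagonalised by a rational change of basis whose condition number is bounded in terms of $a$ and $h$. We apply it to all $K_t$. The first norm bound follows from the eigenvalues, and the second from (7) and (12). ∎

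### D. Main results

**Theorem 1 (Fixed network).** *Fix $p,\delta\in(0,1)$ and a step size as in (A2). There are a network with a Bernoulli channel of loss probability $p$ and a computable sequence of matrices $A_k$ such that (A1) and (A3) hold, and*
$$\text{Algorithm 1 with objective }A_k\text{ is}\quad\begin{cases}\text{stable}&\text{if }k\in\mathcal H,\\ \text{unstable}&\text{if }k\notin\mathcal H.\end{cases}$$
*Hence no algorithm can decide, given $A$, whether Algorithm 1 with exact gradients converges almost surely from every starting point on this network. The same holds for almost sure boundedness.*

*Proof.* Choose an odd $h\ge13$ with $6/h\le\delta$, which determines $Q$. Choose an even $g$ with $g^{p(1-p)^2}>Q$. By Dirichlet's theorem, there is a prime $\ell$ with $\ell\bmod12=5$ and $30\,c(a,h)\,g/\sqrt\ell\le\delta$. We use the graph $G_\ell$. None of these choices depends on $k$.

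Apply (6) to the automaton $\mathcal U_k$. Every finite loss pattern has positive probability, and $\pi=p(1-p)^2$. By Lemmas 2(ii) and 4, recursion (3) is stable if $k\in\mathcal H$ and unstable otherwise. Each subsequence $(\theta_{6m+j})_m$ is again Bernoulli with parameter $p$. Lemmas 7, 6 and 5 now give $A_k$. ∎

If the lossy link is repaired, (3) becomes $z^{n+1}=Mz^n$, and every instance $A_k$ is stable. The undecidability is therefore caused by the losses on this one link.

**Theorem 2 (Fixed objective).** *Fix $\delta\in(0,1)$ and a step size as in (A2). There are a graph, a single matrix $A$ and a computable sequence of Markov channels such that (A1) and (A3) hold, and Algorithm 1 on the $k$-th channel is stable if $k\in\mathcal H$ and unstable otherwise.*

*Proof.* Choose $h$ as above, an even $g>Q^4$, and then $\ell$ as above. Construct $A$ from the automaton $\mathcal U$.

Given $k$, generate letters in rounds. A round begins with the letters $0\,1^k\,2$. Further letters are drawn independently and uniformly from $\{0,1,2\}$ until a $0$ is drawn, and this $0$ opens the next round. Replace each letter $j$ by the bits $0^j01$.

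The resulting bit sequence is a function of a finite irreducible Markov chain. The chain is aperiodic, because the freely drawn letters $1$ and $2$ give cycles of lengths three and four. Let $\vartheta$ be the stationary version of the bit sequence. Each letter has at most four bits and contributes one occurrence of $010$, so $\pi\ge1/4$.

A pattern $\langle w\rangle$ occurs in $\vartheta$ exactly when $w$ is the word between two consecutive letters $0$. It is then followed by the bit $0$. This has positive probability if and only if $w$ has the prefix $1^k2$. By Lemmas 2(i) and 4, recursion (3) under $\vartheta$ is stable if $k\in\mathcal H$ and unstable otherwise.

Let $\theta$ interleave six independent copies of $\vartheta$. The six most recent hidden states form a stationary, irreducible, aperiodic Markov chain, so $\theta$ is a Markov channel. Lemmas 7, 6 and 5 complete the proof. ∎

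The next theorem concerns stochastic gradients and diminishing step sizes, as in [1]–[3]. It shows what happens when the condition $\tau_{ji}(n)=o(n)$ behind [3] is relaxed slightly. The proof is in the Appendix.

**Theorem 3 (Diminishing step sizes).** *Fix $p,\delta,\epsilon\in(0,1)$. Let the errors $\varepsilon^n$ be i.i.d., centred and square integrable. There are*

- *computable rational step sizes with $n\,a(n)\to1$,*
- *a fixed network with one Bernoulli link of loss probability $p$, on which the agents communicate at a fixed computable set of times, and*
- *a computable sequence $A_k$ satisfying (A1),*

*such that $\limsup_n\tau_{ji}(n)/n\le\epsilon$ for all interacting agents and the following holds. If $k\in\mathcal H$, then $x^n\to0$ almost surely from every starting point. If $k\notin\mathcal H$, then $\sup_n\|x^n\|=\infty$ almost surely from almost every starting point.*

Finally, we determine how well conditioned an undecidable family can be. Part (i) is the classical maximum-norm argument [5], included for comparison.

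**Theorem 4 (Threshold).** *Let $a=1$, and consider $D$ agents with exact gradients under (A1). There is an absolute constant $C$ with the following properties.*

*(i) If $\delta<1/\sqrt D$, then $x^n\to0$ whenever $n-\tau_{ji}(n)\to\infty$ for all $i,j$.*

*(ii) If $C/\sqrt D\le\delta<1$, there is a network with two topologies, a two-state Markov channel and AoI at most one on which almost sure convergence is undecidable, in the sense of Theorem 1.*

*Proof.* (i) We have $x_i^{n+1}=((I-A)\hat X_i)_i$, and so
$$\|x_i^{n+1}\|\le\delta\sqrt D\,\max_j\|x_j^{n-\tau_{ji}(n)}\|.$$
The iterates are therefore bounded. The number $L=\limsup_n\max_i\|x_i^n\|$ satisfies $L\le\delta\sqrt D\,L$, so $L=0$.

(ii) We have $D>C^2$. If $C$ is large, the prime number theorem for arithmetic progressions gives a prime $\ell\in[D/2,D]$ with $\ell\bmod8=5$. Place the frame of Lemma 1(ii) on $\ell$ of the agents. Take the complete directed graph, and let the edges of $C_1$ be lossy.

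Every node has at most $(\ell-1)/4$ lossy edges in each direction. Each lossy edge can thus be bypassed by two perfect edges. Hence the hypothesis of Lemma 5 on the ages holds with $\tau_0=0$ and $\tau_1(n)=\theta_n$.

Choose $g=2$ and an odd $h\ge13$ with $6/h\le\delta$, and apply (6) to $\mathcal U_k$. In the eigenbasis of $M$, put $K_0=M-K$ and $K_1=K$. Then (9) is exactly (3). By (7), the norm conditions of Lemma 5 hold if $C$ is a sufficiently large absolute constant.

Let $\theta$ switch between $0$ and $1$ with rational probability $\rho\in(0,1)$ in each slot. Every pattern has positive probability, and $\pi=\rho^2/2$. For $\rho$ close enough to one, independently of $k$, we have $2^\pi>Q^{1-2\pi}$. Lemmas 2(ii), 4 and 5 give the claim. ∎

## V. Practical verifiability

### A. What cannot be verified

Consider a test that always terminates and never certifies a divergent instance. It may know the objective, the graph and the exact channel statistics. By Theorem 2, it fails to certify infinitely many channels on which Algorithm 1 converges, since otherwise a finite correction would decide $\mathcal H$. Verifiable conditions such as those of [1] are thus necessarily conservative.

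Convergent runs can also have very long transients. For $k\in\mathcal H$, let $m(k)$ be the length of the shortest word accepted by $\mathcal U_k$. No computable function bounds $m(k)$. For the first $m(k)$ steps of (3), the lower bound of Lemma 3(ii) holds for every loss sequence. An instance that converges almost surely can therefore grow exponentially for an uncomputably long time.

### B. What can be verified

For a quadratic objective, a constant step size and bounded AoI driven by a Markov channel, (2) is a Markov jump linear system. Let $\Phi_n$ be its transition matrix over $n$ slots. Its Lyapunov exponent is $\inf_n n^{-1}\mathbb E\log\|\Phi_n\|$ [16]. A search over $n$ therefore confirms a negative exponent whenever there is one. By Theorem 1, the length of this search has no computable bound.

Mean-square convergence is decidable, because it is determined by the spectral radius of one rational matrix [17]. Our negative results concern almost sure convergence, which is the notion studied in [1]–[3].

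## VI. Conclusion and future work

The networks on which distributed gradient descent converges almost surely have no algorithmically verifiable characterisation. One lossy link and a nearly isotropic quadratic are enough to cause this.

The result is a worst-case statement in exact arithmetic. The fixed networks are very large, and the block dimensions in Theorems 1, 3 and 4 grow with $k$. We do not know the smallest number of agents for which undecidability occurs. We also do not know whether it persists when every link loses packets independently with positive probability.

## References

[1] A. Redder, A. Ramaswamy and H. Karl, "Practical sufficient conditions for convergence of distributed optimisation algorithms over communication networks with interference," arXiv:2105.04230, 2021.

[2] A. Redder, A. Ramaswamy and H. Karl, "Distributed gradient-based optimization in the presence of dependent aperiodic communication," arXiv:2201.11343, 2022.

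[3] A. Redder, A. Ramaswamy and H. Karl, "Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays," arXiv:2305.07091, 2023.

[4] Z. Zhou, P. Mertikopoulos, N. Bambos, P. W. Glynn and Y. Ye, "Distributed stochastic optimization with large delays," arXiv:2107.02919, 2021.

[5] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[6] E. Carson and Y. Ma, "Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis," arXiv:2609.15605, 2026.

[7] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[8] M. S. Paterson, "Unsolvability in 3×3 matrices," *Stud. Appl. Math.*, vol. 49, 1970.

[9] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Systems*, vol. 10, 1997.

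[10] V. S. Kozyakin, "Algebraic unsolvability of problem of absolute stability of desynchronized systems," *Autom. Remote Control*, vol. 51, 1990.

[11] R. M. Jungers, A. D'Innocenzo and M. D. Di Benedetto, "Feedback stabilization of dynamical systems with switched delays," in *Proc. IEEE CDC*, 2012.

[12] I. Mitliagkas, C. Zhang, S. Hadjis and C. Ré, "Asynchrony begets momentum, with an application to deep learning," arXiv:1605.09774, 2016.

[13] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed. Cambridge University Press, 1997.

[14] Y. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[15] A. Salomaa and M. Soittola, *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.

[16] H. Furstenberg and H. Kesten, "Products of random matrices," *Ann. Math. Statist.*, vol. 31, 1960.

[17] O. L. V. Costa, M. D. Fragoso and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

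## Appendix: Proof of Theorem 3

*First part (schedule and step sizes).* Choose a rational $\gamma\in(0,\epsilon/5]$. Take the network and the matrices $A_k$ of Theorem 1 for the constant step size $\gamma$. Put
$$\rho=\frac1{1-\gamma},\qquad n_0=\lceil1/\gamma\rceil,\qquad n_t=\lceil n_0\rho^t\rceil .$$
The times $n_t$ are strictly increasing. The algorithm starts at time $n_0$. Agents take a gradient step in every slot, but communicate only in the slots $n_t$.

Set $r_{n_t}=n_0\rho^t$, and define $r_n$ between these times by linear interpolation. Let $\Delta_t$ be the slope on $[n_t,n_{t+1}]$, and put
$$a(n)=1-r_n/r_{n+1}.$$
Since $\Delta_t\to1$ and $r_n/n\to1$, we have $n\,a(n)\to1$.

By (A3), for $n_t\le n<n_{t+1}$ interacting agents hold versions from time $n_{t-4}$ or later. Hence
$$\limsup_n\tau_{ji}(n)/n\le1-(1-\gamma)^5\le\epsilon .$$

*Second part (reduction to a constant step size).* Put $y^t=x^{n_t}$. For $n_t\le n<n_{t+1}$, each agent's beliefs about the other agents are constant. Since $A_{ii}=I$, agent $i$ uses the gradient $x_i^n+c_i^t$, where
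$$c_i^t=\sum_{j\ne i}A_{ij}\,y_j^{\,t-\bar\tau_{ji}(t)}$$
and $\bar\tau_{ji}$ are the ages of Lemma 6, counted in communication rounds. Iteration (2) becomes
$$r_{n+1}x^{n+1}=r_nx^n-\Delta_t(c^t+\varepsilon^n).$$
Summing over $n$ gives, for $n_t\le n\le n_{t+1}$,
$$x^n=y^t-\Big(1-\frac{r_{n_t}}{r_n}\Big)(y^t+c^t)-\frac{\Delta_t}{r_n}\sum_{m=n_t}^{n-1}\varepsilon^m.\tag{14}$$
At $n=n_{t+1}$, the large bracket equals $\gamma$. Thus $y^t$ satisfies exactly the iteration of Theorem 1, with an additive input that does not depend on the starting point.

*Third part (noise).* Let $Z_t$ be the largest norm of the last term of (14) over $n_t\le n\le n_{t+1}$. Doob's maximal inequality gives $\mathbb EZ_t^2=O(\rho^{-t})$. Therefore $\sum_t\rho^{t/2}Z_t^2<\infty$ almost surely, and the input is almost surely decaying in $t$.

If $k\in\mathcal H$, stability gives $y^t\to0$ almost surely. Then $c^t\to0$, and (14) yields $x^n\to0$. If $k\notin\mathcal H$, the observation after Definition 2 shows that $y^t$ almost surely explodes from almost every starting point. ∎
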